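# Sharp Stability Margins for Chat-Driven Reweighting of Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language interfaces let a user change the cost weights of a running model predictive controller (MPC). We determine how much reweighting every linear plant tolerates, whatever the user says, for quadratic stage costs and convex constraints. For horizon $H$ and fixed stabilizing terminal conditions, we give a test on $H$ consecutive weights that involves no plant data. Passing it uniformly implies stability for every plant, and a periodic schedule that strictly fails it destabilizes some plant. The test yields the exact factor by which the weights may vary arbitrarily. This factor is $(1+2/H)^2$ for a terminal equality constraint and even $H$. It is $1+(3+o(1))/H$ for a terminal cost designed for the largest weight. For unconstrained stabilizable plants of order $n$, with positive definite costs and an infinite horizon, the factor is $1+\Theta(1/n)$ regardless of conditioning. With constraints and an infinite horizon there is no margin, and we find the exact threshold of exponential stage weighting that restores one.

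## I. Introduction

The tuning of predictive controllers is moving from design time to run time. In the ChatMPC framework of Miyaoka, Inoue, and Maestre [1], an interpreter turns the remarks of a non-expert into parameter updates while the plant operates. Their theorems concern the convergence of the parameter for a consistent user. They describe the updates as maintaining stability but do not analyze that property, and they leave contradictory or unsafe instructions to future research.

The classical stability proof for MPC [2] assumes a fixed cost. Changing costs have been handled by an average dwell time computed from the value functions [3], by restricting updates according to the model and the current state [4]–[6], and by changing the realization of the controllers [7]. Each of these safeguards is built for a given plant. A language interface is meant to be attached to many different controllers, so it calls for a guarantee that holds for all plants at once, like the gain margin of the continuous-time linear quadratic regulator (LQR) [8]. Worst-case analyses over classes of plants exist for costs that stay fixed during operation [9], [10]. To our knowledge, no plant-independent margin was known for weights that change.

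In this article we determine the *reweighting margin*. This is the supremum of the factors $\kappa$ such that every schedule $I\preceq W(k)\preceq\kappa I$ of stage weights is stabilizing for every plant in a class. For linear plants with convex constraints, the results are as follows.

| Controller | Margin | Result |
|---|---|---|
| Horizon $H\ge2$, terminal equality | $1+(H+1)/\lfloor H^2/4\rfloor$ | Theorem 2 |
| Horizon $H$, fixed terminal cost valid for the largest weight | $1+(3+o(1))/H$ | Theorem 2, Corollary 1 |
| Infinite horizon, no constraints, positive definite cost, order $n$ | $1+\Theta(1/n)$ | Theorem 3 |
| Infinite horizon, constraints, order 2 | $1$ (no margin) | Theorem 4 |

These results bear on the separation of time scales used in [1]. Over general terminal costs, infrequent prompts give no plant-independent protection: for every dwell time, toggling one weight by more than the margin destabilizes some plant. Gradual updates do give protection. The weights may cross the whole range covered by the terminal cost if they vary by at most a factor $1+3/H$ within any $H$ consecutive steps.

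Section II describes the setting. Section III treats fixed terminal conditions, Section IV treats the infinite horizon, and Section V concludes.

## II. Chat-Driven Reweighting

We write $\|y\|_W^2=y^\top Wy$ and use $\preceq$ for the semidefinite order.

### A. Plant

The plant has state $x\in\mathbb R^n$, input $u$, and evaluation output $z$:

$$x(k+1)=Ax(k)+Bu(k),\qquad z(k)=Cx(k)+Du(k).$$

It is subject to $(x,u)\in\mathcal Z$, where $\mathcal Z$ is convex and contains the origin.

### B. User and Interpreter

The user and the interpreter together produce a *schedule* of symmetric weights with $\underline wI\preceq W(k)\preceq\overline wI$ and $\underline w>0$. An example is $W=\operatorname{diag}(\theta)$, with $\theta$ the adjustable parameter of [1].

We impose no model of the user. The stability results hold for each realized schedule, so the prompts may be contradictory, misinterpreted, or chosen in response to the state. A band $W_0\preceq W\preceq\kappa W_0$ reduces to $I\preceq W\preceq\kappa I$ by rescaling $z$.

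### C. MPC Controller

At step $k$ the controller solves

$$V(k)=\min\ \sum_{t=k}^{k+H-1}\|z(t|k)\|_{W(k)}^2+F(x(k+H|k)) \tag{1}$$

subject to the dynamics, the constraint $\mathcal Z$, $x(k|k)=x(k)$, and $x(k+H|k)\in\mathcal X_f$. It applies the first input of a minimizer. We assume throughout that the problem is feasible at $k=0$ and that feasible problems attain their minimum.

**Assumption 1 (Terminal Conditions at Level $\Phi$).** The set $\mathcal X_f$ and the function $F:\mathcal X_f\to[0,\infty)$ are convex, and $\Phi\succ0$. For every $x\in\mathcal X_f$ there is $u$ with $(x,u)\in\mathcal Z$, $Ax+Bu\in\mathcal X_f$, and

$$F(Ax+Bu)+\|Cx+Du\|_\Phi^2\le F(x).$$

This is the standard condition of [2] for the stage weight $\Phi$. The terminal equality constraint $\mathcal X_f=\{0\}$, $F=0$ satisfies it at every level.

Let $Y_k=\sum_{t=k}^{k+H-1}\|z(t|k)\|^2$. We call the closed loop *stable with constant $c$* if (1) stays feasible and

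$$\sum_{k\ge k_0}\|z(k)\|^2\le\sum_{k\ge k_0}Y_k\le c\,V(k_0)\qquad\text{for all }k_0. \tag{2}$$

Suppose that $[C\ D]$ is injective and $F$ is bounded by a quadratic form. Then $V(k)$ and $\|x(k)\|^2$ are bounded by multiples of $Y_k$. Hence (2) makes the tails of $\sum Y_k$ decay geometrically, and the state converges exponentially.

We say that a loop *diverges* if, from some feasible initial state, $z(k)$ grows exponentially along a subsequence for every choice of minimizers.

## III. Stability with Fixed Terminal Conditions

This section first reduces stability over all plants to the positivity of one quadratic form. It then computes the margin.

### A. Window Analysis

For $k\ge0$ and output vectors $y=(y_0,\dots,y_H)$, define the *window form*

$$Q_k(y)=\|y_0\|_\Phi^2+2\sum_{s=1}^H y_s^\top W(k+s)(y_s-y_{s-1}).$$

The vectors $y_s$ will be the successive predictions of the single output $z(k+H)$. Optimality conditions have long been used as quadratic inequalities in stability analysis [11]. Here we group their terms by the time being predicted, which eliminates the plant.

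**Theorem 1 (Window Test).**

(i) Suppose that $Q_k(y)\ge\epsilon\sum_s\|y_s\|^2$ for some $\epsilon>0$ and all $k,y$. Then every closed loop satisfying Assumption 1 is stable, with a constant that depends only on $\epsilon,\underline w,\overline w$.

(ii) Suppose that the schedule is periodic and $Q_k(y)<0$ for some $k,y$. Then some closed loop satisfying Assumption 1 diverges. Its plant is time-invariant and open-loop stable, $F$ is quadratic, and the only constraint is a terminal subspace.

*Proof of (i).* At step $k\ge1$, form the usual candidate by shifting the previous plan and appending the input of Assumption 1. It is feasible. Denote its last output by $z(k+H-1|k-1)$, and let $F_k=F(x(k+H|k))$. The terminal cost of the candidate is at most $F_{k-1}-\|z(k+H-1|k-1)\|_\Phi^2$.

The segment from the optimal plan to the candidate is feasible. Along it, bound $F$ above by its chord. The resulting upper bound on the cost is minimal at the optimal plan, so its derivative there is nonnegative. This gives

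$$\|z(k+H-1|k-1)\|_\Phi^2+2\sum_{t=k}^{k+H-1}z(t|k)^\top W(k)\big(z(t|k)-z(t|k-1)\big)\le F_{k-1}-F_k. \tag{3}$$

Sum (3) over $k=1,\dots,N$ and collect the terms for each predicted time $t$.

- For $H\le t\le N+H-1$, the terms add up to $Q_{t-H}(y)$. Here $y_s=z(t|t-H+s)$ if $t-H+s\le N$, and $y_s=0$ otherwise.
- For $1\le t<H$, they add up to $Q_0(y)-2z(t|1)^\top W(1)z(t|0)$. Here $y_s=z(t|s)$ for $1\le s\le\min(t,N)$, and all other $y_s$ vanish.

Consequently,

$$\epsilon\sum_{k=1}^N Y_k\le F_0+2\overline w\sqrt{Y_0Y_1}\le F_0+\frac\epsilon2Y_1+\frac{2\overline w^2}{\epsilon}Y_0.$$

Since $F_0+\underline wY_0\le V(0)$, we obtain (2) for $k_0=0$. The same argument applies from any $k_0$. ∎

*Proof of (ii).* We first build a periodic plant. Take a period $T\ge H$ of the schedule. Number the phases so that the offending window has weights $W_1,\dots,W_H$ at phases $1,\dots,H$, and call its form $Q$. By perturbing $y$, we may assume that $Q(y)<0$, $y_0\ne0$, and $y_H\ne0$. For a large $R$, put

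$$\beta=\big(1+\|y_0\|_\Phi^2/R^2\big)^{-1/2},\qquad \bar y=\beta y_0/R.$$

The input is scalar. The state consists of a vector $\xi$ with the dimension of $z$, a scalar $\omega$, and a register $r$ holding the last $H-1$ inputs.

At phase $s$, write $\xi'=\xi+g_su$ and $\omega'=\omega+h_su$. The coefficients $g_s,h_s$ vanish for $s>H$ and are chosen below for $s\le H$. Define

$$(z,\xi^+,\omega^+)=\begin{cases}(0,\ \xi',\ \omega'),&s\ne H,\\ (\xi'+\bar y\omega',\ 0,\ \beta\omega'),&s=H.\end{cases}$$

The plant is open-loop stable because $\beta<1$. Let $\mathcal X_f=\{\xi=0,\ r=0\}$ and $F=\omega^2$. Since $\beta^2+\|\bar y\|_\Phi^2=1$, the condition of Assumption 1 holds at every phase with $u=0$.

The terminal constraint forces all planned inputs except the first to vanish. At a phase $s\le H$, the horizon contains phase $H$ exactly once, so (1) becomes

$$\min_u\|\chi+d_su\|_s^2,\qquad \chi=(\xi+\bar y\omega,\ \beta\omega),\quad d_s=(g_s+\bar yh_s,\ \beta h_s).$$

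The subscript $s$ refers to the inner product with matrix $\operatorname{diag}(W_s,1)$. The optimal vector $\chi+d_su$ is the next value of $\chi$ if $s<H$, and it equals $(z,\omega^+)$ if $s=H$.

Any vector $d_s$ can be obtained by a choice of $g_s,h_s$. With $\hat y_s=(y_s,R)$, take

$$d_s=\lambda_s\hat y_s-\hat y_{s-1},\qquad \lambda_s=\frac{\langle\hat y_s,\hat y_{s-1}\rangle_s}{\|\hat y_s\|_s^2}=1-\frac{y_s^\top W_s(y_s-y_{s-1})}{R^2+\|y_s\|_{W_s}^2}.$$

Then $\langle d_s,\hat y_s\rangle_s=0$. Hence, if $\chi=\alpha\hat y_{s-1}$, the unique optimal vector is $\alpha\lambda_s\hat y_s$.

Start phase 1 with $\xi=0$, so that $\chi=(\beta\omega/R)\hat y_0$. After one period, $\xi=0$ again and $\omega$ has been multiplied by

$$\beta\prod_{s=1}^H\lambda_s=1-\frac{Q(y)}{2R^2}+O(R^{-4}).$$

This exceeds 1 for large $R$. The output at phase $H$ is $\omega^+y_H/R$, so it grows exponentially. As initial state, take a point of this trajectory at the phase of $k=0$.

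Finally, we remove the time dependence by the cyclic reformulation [12]. If $(A_s,B_s,C_s,D_s)$ are the matrices at phase $s\in\mathbb Z/T$, set

$$x^{s+1}(k+1)=A_sx^s(k)+B_su^s(k),\qquad z=\sum_s(C_sx^s+D_su^s).$$

Use the product terminal set and the summed terminal cost. This time-invariant plant consists of $T$ independent copies of the periodic plant, one for each phase offset. Only one copy produces an output at any time, so Assumption 1 is preserved and (1) splits over the copies. The copy in phase with the schedule diverges. ∎

### B. Exact Margin

For $\phi\ge1$, define

$$\kappa^*(H,\phi)=\min_{\substack{a+b=H\\ a\ge0,\ b\ge1}}e_a\Big(1+\frac1b\Big),\qquad e_a=1+\frac{\phi-1}{1+a(\phi-1)},$$

where $a,b$ are integers. For $H\ge2$, its limit as $\phi\to\infty$ is

$$\kappa^*(H,\infty)=\min_{\substack{a+b=H\\a,b\ge1}}\Big(1+\frac1a\Big)\Big(1+\frac1b\Big)=1+\frac{H+1}{\lfloor H^2/4\rfloor}.$$

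This equals $(1+2/H)^2$ for even $H$.

**Theorem 2 (Exact Reweighting Margin).** Consider schedules with $I\preceq W(k)\preceq\kappa I$.

(i) If $\kappa<\kappa^*(H,\phi)$, every closed loop satisfying Assumption 1 at level $\phi I$ is stable under every schedule. The constant depends only on $H,\phi,\kappa$.

(ii) If $\kappa>\kappa^*(H,\phi)$, then for every $T_d\ge H$ some such loop, with scalar $z$, diverges when the weight toggles between $1$ and $\kappa$ every $T_d$ steps.

(iii) Let $H\ge2$ and impose the terminal equality constraint. If $\kappa<\kappa^*(H,\infty)$, every loop is stable under every schedule. If $\kappa>\kappa^*(H,\infty)$, some loop diverges under an $H$-periodic diagonal schedule.

*Proof.* (i) For a window $W_1,\dots,W_H$, define

$$\Lambda_0=\Phi,\qquad \Lambda_s=2W_s-W_s\Lambda_{s-1}^{-1}W_s. \tag{4}$$

As long as these matrices are positive definite, completing squares gives

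$$Q(y)=\sum_{s=0}^{H-1}\|y_s-\Lambda_s^{-1}W_{s+1}y_{s+1}\|_{\Lambda_s}^2+\|y_H\|_{\Lambda_H}^2. \tag{5}$$

Let $f_w(e)=2w-w^2/e$ for $e>0$. Set $\ell_0=\phi$ and $\ell_s=\min\{f_1(\ell_{s-1}),f_\kappa(\ell_{s-1})\}$. Since $f_w$ is concave in $w$, the bound $\Lambda_{s-1}\succeq\ell_{s-1}I\succ0$ implies

$$\Lambda_s\succeq2W_s-W_s^2/\ell_{s-1}\succeq\ell_sI.$$

We may assume $\kappa>1$. The sequence $\ell_s$ is nonincreasing because $f_w(e)\le e$. Also, $f_1(e)\le f_\kappa(e)$ exactly when $e\ge(\kappa+1)/2$. The recursion therefore applies $f_1$ for some number $a$ of steps and $f_\kappa$ afterwards.

We have $e_0=\phi$ and $f_1(e_a)=e_{a+1}$, so $\ell_a=e_a\ge1$. This settles positivity if $a\ge H$.

Otherwise, let $b=H-a$. The increasing map $f_\kappa$ sends $\kappa j/(j+1)$ to $\kappa(j-1)/j$. The remaining $b$ iterates are thus positive if $e_a>\kappa b/(b+1)$, which follows from $\kappa<\kappa^*(H,\phi)$.

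Hence $\Lambda_s\succeq\ell_HI\succ0$ and $\|\Lambda_s^{-1}W_{s+1}\|\le\kappa/\ell_H$. Back-substitution in (5) gives $Q(y)\ge\epsilon\sum_s\|y_s\|^2$, with $\epsilon$ depending only on $H,\phi,\kappa$. Theorem 1(i) applies.

(ii) Let $(a,b)$ attain the minimum defining $\kappa^*$. The schedule contains a window with $w_1=\dots=w_a=1$ and $w_{a+1}=\dots=w_H=\kappa$. Put $y_{a+i}=1-i/(b+1)$ for $0\le i\le b$, and choose $y_0,\dots,y_{a-1}$ to annihilate the first $a$ squares in (5). Then

$$Q(y)=e_a-\frac{2\kappa}{b+1}\sum_{i=1}^b\Big(1-\frac i{b+1}\Big)=e_a-\frac{\kappa b}{b+1}<0, \tag{6}$$

and Theorem 1(ii) applies.

(iii) Stability follows from (i) with $\phi$ large.

For the converse, take $a=\lfloor H/2\rfloor$ and $b=H-a$. Use the same $w_s$ and $y_a,\dots,y_H$ as in (ii), and let $y_s=s/a$ for $0\le s\le a$. Write $p=(y_1,\dots,y_H)$, and define the shift $S(\xi_1,\dots,\xi_H)=(0,\xi_1,\dots,\xi_{H-1})$. In the inner product with weights $w_s$, the calculation in (6) gives

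$$2\langle p,p-Sp\rangle_w=1+\frac1a-\frac{\kappa b}{b+1}<0.$$

Thus $\lambda=\langle p,Sp\rangle_w/\|p\|_w^2>1$, and $d=\lambda p-Sp$ is orthogonal to $p$.

Consider the plant $\xi^+=S(\xi+du)$, augmented with a register of the last $H-1$ inputs. At time $k$ it emits $(\xi+du)_H$ on output channel $k\bmod H$. At that time, let the schedule give channel $(k+H-s)\bmod H$ the weight $w_s$.

The terminal constraint leaves only the first input free, and the objective is $\|\xi+du\|_w^2$. The controller therefore maps $\xi=\alpha Sp$ to $\alpha\lambda Sp$, and the loop diverges. In the cyclic reformulation the copies emit on distinct channels at each time, so the problem again splits. ∎

Since the test examines one window at a time, the band need not stay fixed.

**Corollary 1 (Safe Interpreter).** Let Assumption 1 hold at level $\Phi$. Suppose that for every $k$ there is $\bar W\preceq\Phi$ such that

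$$(1+3/H)^{-1}\bar W\preceq W(k+s)\preceq\bar W,\qquad s=1,\dots,H.$$

Then the closed loop is stable. If 3 is replaced by any larger constant, the statement fails for all large $H$.

*Proof.* Replacing $\Phi$ by $\bar W$ can only decrease $Q_k$. Rescaling $y$ then gives the case $\phi=\kappa=1+\eta$ with $\eta=3/H$. The rescaling is uniformly conditioned because $\underline wI\preceq\bar W\preceq\Phi$.

In this case, $\kappa<e_a(1+1/b)$ is equivalent to

$$1+(a+1)\eta-ab\eta^2>0.$$

The left side equals $(3a/H-1)^2+\eta$. The proof of Theorem 2(i) therefore gives the hypothesis of Theorem 1(i).

For $\eta=c/H$ and $a=\lfloor H/3\rfloor$, the left side tends to $(3-c)(3+2c)/9$. This is negative if $c>3$, and Theorem 2(ii) applies. ∎

For diagonal weights, suppose that the terminal cost is designed for the upper limits of the $\theta_i$. An interpreter can then honor any request within the limits by ramping each $\theta_i$ at a factor of at most $(1+3/H)^{1/H}$ per step. Faster schedules can be checked online with (4).

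**Remark 1.** The updater of [1] can generate the schedule of Theorem 2(ii). It shrinks a step only when two consecutive markers have opposite signs. The marker sequence $+1,0,-1,0,\dots$ therefore toggles a weight indefinitely.

**Remark 2.** The divergent examples of Theorem 2 can be given positive definite stage costs. Append $\sqrt\varepsilon\,(x,u)$ to $z$ with unit weight. In case (ii), also add $\varepsilon\phi\sum_{j\ge0}\|A^jx\|^2$ to $F$, which preserves Assumption 1. The feedback is now unique and linear on the feasible subspace. As $\varepsilon\to0$, it converges to a linear selection of minimizers of the original least-squares problem. Every such selection diverges, so the transition matrix over one period has spectral radius above 1 for small $\varepsilon$.

**Remark 3.** Convexity is essential. Let $H=2$, $\mathcal X_f=\{0\}$, and $1<\alpha^2<\kappa$, and let $J$ swap the coordinates of $\mathbb R^2$. Take $x^+=u$, $u\in\{0,\alpha Jx\}$, and $z=\alpha Jx-u$. Suppose that $x$ lies on the axis with weight 1 and the other axis has weight $\kappa$. Moving to the origin now costs $\alpha^2\kappa\|x\|^2$, and postponing the move costs $\alpha^4\|x\|^2$. If the weights swap at every step, the controller always postpones and $\|x(k)\|$ grows like $\alpha^k$.

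## IV. Stability with an Infinite Horizon

The margins above tend to 1 as $H$ grows. This section shows that without constraints the plant order takes over the role of the horizon, whereas with constraints it does not.

### A. Unconstrained Plants

**Assumption 2 (Reweighted LQR).** There are no constraints, $(A,B)$ is stabilizable, and $[C\ D]$ is injective. At step $k$ the controller minimizes $\sum_{t\ge k}\|z(t|k)\|_{W(k)}^2$.

This is also unconstrained MPC with any horizon, when the terminal cost is recomputed from the Riccati equation after each prompt. Let $x^\top Px$ be the optimal cost for $W=I$.

**Theorem 3 (Reweighting Margin of LQR).** Let Assumption 2 hold and $I\preceq W(k)\preceq\kappa I$.

(i) If $\kappa\le1+1/(30n)$, then every plant of order $n$ is exponentially stable under every schedule, and

$$\sum_{k\ge0}\|z(k)\|^2\le\tfrac43\,x(0)^\top Px(0).$$

(ii) Let $\nu=\lfloor n/2\rfloor\ge2$ and

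$$\kappa>\Big(\frac{\nu+1}{\nu-1}\Big)^2=1+\frac8n+O(n^{-2}).$$

Then some open-loop stable single-input plant of order $n$ diverges when two diagonal weights alternate.

*Proof of (i).* Scaling a weight does not change the controller. We may therefore replace $W(k)$ by $I+E_k$, where $\|E_k\|\le\delta=(\kappa-1)/(\kappa+1)\le1/(60n)$.

*Step 1: Normalization.* Let $u=Kx$ be the optimal law for $W=I$. Take $P^{1/2}x$ as the new state and $v=(D^\top D+B^\top PB)^{1/2}(u-Kx)$ as the new input. Keep the names $x,A,B,C,D$. Now $A$ is Schur stable, and the Riccati equation reads

$$\|x^+\|^2+\|z\|^2=\|x\|^2+\|v\|^2.$$

The system matrix is thus an isometry, so

$$A^\top A+C^\top C=I,\qquad AA^\top+BB^\top\preceq I. \tag{7}$$

Let $G$ be convolution on $\ell^2$ with $G_0=D$ and $G_j=CA^{j-1}B$. The plans of finite cost are $z=(CA^jx)_{j\ge0}+Gv$ with $v\in\ell^2$. They satisfy $\|z\|^2=\|x\|^2+\|v\|^2$, and polarization gives $G^*z=v$.

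*Step 2: A regular majorant of the impulse response.* A bound $\sum_j\|G_j\|=O(n)$ is classical [13]. We need it for a slowly varying majorant. For $r\ge1$, let

$$h_r=\tfrac12\big(\|CA^{r-1}\|_F^2+\|A^{r-1}B\|_F^2\big)+\tfrac14\mathbf 1_{r=1},$$

where $\|\cdot\|_F$ is the Frobenius norm. Telescoping (7) gives $\sum_rh_r\le n+1/4$. Define

$$m_j=8\sum_{r\ge1}\frac{r\,h_r}{(j+r)(j+r+1)},\qquad M=\sum_{j\ge0}m_j=8\sum_rh_r\le10n.$$

In particular, $\delta M\le1/6$.

We claim that $\|G_j\|\le m_j$. For $j=0$ we have $\|D\|\le1\le m_0$. For $j\ge1$, write $G_j=(CA^{r-1})(A^{j-r}B)$ and apply the arithmetic–geometric mean inequality. Average over $1\le r\le j$ with the probabilities

$$\pi_r=\frac{6r(j+1-r)}{j(j+1)(j+2)}.$$

They are symmetric under $r\mapsto j+1-r$, so $\|G_j\|\le\sum_r\pi_rh_r$. With $t=(r-1)/j\in[0,1]$,

$$\pi_r\frac{(j+r)(j+r+1)}r\le6(1-t)(1+t)^2\le\frac{64}9<8,$$

which proves the claim.

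The sequence $m_j$ decreases to zero, and $m_j\le4m_l$ whenever $j\ge l/2$. Therefore

$$\sum_{i+j=l}m_im_j\le8Mm_l. \tag{8}$$

*Step 3: Weighted estimates.* Put $\|y\|_m^2=\sum_jm_j\|y_j\|^2$. Since $G$ is a causal isometry, it does not increase the energy on any initial interval. Summation by parts gives $\|Gy\|_m\le\|y\|_m$.

The Cauchy–Schwarz inequality gives $\|(G^*y)_j\|^2\le M\sum_im_i\|y_{i+j}\|^2$. With (8), this yields

$$\|(G^*y)_0\|\le\sqrt M\,\|y\|_m,\qquad\|G^*y\|_m\le3M\|y\|_m.$$

Let $(v^k,z^k)$ be the plan computed at step $k$, indexed from zero. Its optimality condition is $G^*(I+E_k)z^k=0$, that is, $v^k=-G^*E_kz^k$. The applied input is $v(k)=v^k_0$, so

$$\|v(k)\|\le\delta\sqrt M\,\|z^k\|_m,\qquad\|v^k\|_m\le\tfrac12\|z^k\|_m. \tag{9}$$

*Step 4: Closing the loop.* Fix $N$. Let $\bar v$ equal the applied input up to time $N$ and zero afterwards, and let $\bar z$ be the resulting output from $x(0)$. Write $\sigma_ky=(y_{k+j})_{j\ge0}$.

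For $k\le N$, this trajectory and the plan at step $k$ share the state $x(k)$. Hence $z^k=\sigma_k\bar z+G(v^k-\sigma_k\bar v)$, and the second bound in (9) gives

$$\|z^k\|_m\le2\big(\|\sigma_k\bar z\|_m+\|\sigma_k\bar v\|_m\big).$$

Insert this into the first bound in (9) and take the $\ell^2$ norm over $k\le N$. Since $\sum_k\|\sigma_ky\|_m^2\le M\|y\|^2$,

$$\|\bar v\|\le2\delta M(\|\bar z\|+\|\bar v\|)\le\tfrac13(\|\bar z\|+\|\bar v\|).$$

Thus $\|\bar v\|\le\|\bar z\|/2$. The identity $\|\bar z\|^2=\|x(0)\|^2+\|\bar v\|^2$ then gives $\|\bar z\|^2\le\frac43\|x(0)\|^2$.

Letting $N\to\infty$ proves the cost bound. It holds from every initial time and $[C\ D]$ is injective, so exponential stability follows as after (2). ∎

*Proof of (ii).* We construct two spectral factors whose moduli are close but whose phases separate. For $0<t<1$ and $|\zeta|\le1$, let

$$g_t(\zeta)=\frac{(1-t)\zeta}{1+t\zeta^2},\qquad\psi_t=\log\frac{\nu+g_t}{\nu-g_t},$$

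with the principal logarithm. We have $|g_t|\le1$ and $g_t(\pm\mathrm i)=\pm\mathrm i$. Hence

$$|\operatorname{Re}\psi_t|\le L:=\log\frac{\nu+1}{\nu-1}<\tfrac12\log\kappa,\qquad\psi_t(\pm\mathrm i)=\pm2\mathrm i\arctan(1/\nu).$$

As $t\to1$, $\psi_t\to0$ uniformly on the unit circle outside any neighborhood of $\pm\mathrm i$.

Choose $t_1,\dots,t_\nu$ successively so that each partial sum of the $\psi_{t_j}$ has real part of modulus below $\frac12\log\kappa$ on the circle. This is possible because the real part of the current sum vanishes at $\pm\mathrm i$. Its modulus is therefore below $\frac12\log\kappa-L$ near those points, and elsewhere the next term can be made arbitrarily small.

The real polynomials

$$p_\pm(\zeta)=\prod_{j=1}^\nu\big(1+t_j\zeta^2\pm(1-t_j)\zeta/\nu\big)$$

have degree $2\nu$, constant term 1, and no zeros in the closed disk. Their ratio is $p_+/p_-=\exp\sum_j\psi_{t_j}$, so $\kappa^{-1}<|p_+/p_-|^2<\kappa$ on the circle.

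Along the segment from $0$ to $\mathrm i$, the phase of the ratio moves continuously from $0$ to $2\nu\arctan(1/\nu)>\pi/2$. The ratio is therefore purely imaginary at some $\zeta_0=\mathrm i\varrho$ with $0<\varrho<1$.

For small $\varepsilon>0$, the Fejér–Riesz theorem gives real polynomials $c_1,c_2$ of degree at most $2\nu$ such that, on the circle,

$$|c_1|^2+(2\nu+1)\varepsilon^2=\frac{\kappa|p_+|^2-|p_-|^2}{\kappa^2-1},\qquad|c_2|^2=\frac{\kappa|p_-|^2-|p_+|^2}{\kappa^2-1}.$$

Interpret $\zeta$ as the unit delay. Take the state $x(k)=(u(k-1),\dots,u(k-2\nu))$ and the two output blocks $z_1=(c_1u,\varepsilon x,\varepsilon u)$ and $z_2=c_2u$. This plant satisfies Assumption 2. Let $W_+$ weight the blocks by $(\kappa,1)$, and let $W_-$ weight them by $(1,\kappa)$.

Extend a planned input into the past by the contents of the state, preceded by zeros. By Parseval's identity, its $W_\pm$-cost over all integer times is $\sum_t(p_\pm u)(t)^2$. The terms at past times do not depend on the plan. Hence the optimal law for $W_\pm$ is the stable recursion $(p_\pm u)(k)=0$.

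Use $W_-$ at even times and $W_+$ at odd times, and consider

$$u(k)=\operatorname{Re}\big(\mathrm i\,\zeta_0^{-k}/p_-(\zeta_0)\big).$$

Then $(p_-u)(k)=\operatorname{Re}(\mathrm i\zeta_0^{-k})$ vanishes for even $k$. Since $\mathrm i\,p_+(\zeta_0)/p_-(\zeta_0)$ is real, $(p_+u)(k)$ vanishes for odd $k$. So $u$ is a closed-loop trajectory, and it grows like $\varrho^{-k}$.

For odd $n$, append a decoupled stable state and include it in $z$. ∎

### B. Constrained Plants

We now restore the convex constraint $\mathcal Z$ and allow the exponential stage weighting of Anderson and Moore [14]. For $\gamma\ge1$, let

$$V(k)=\min\sum_{j\ge0}\gamma^j\|z(k+j|k)\|_{W(k)}^2.$$

We assume that $V(0)$ is finite and that finite minima are attained. The case $\gamma=1$ is constrained LQR.

**Theorem 4 (Threshold for Exponential Weighting).** Let $I\preceq W(k)\preceq\kappa I$ with $\kappa>1$, and put $\Gamma=(\kappa+1)^2/(4\kappa)$.

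(i) Every plant and schedule satisfy $\|z(k)\|^2\le(\Gamma/\gamma)^kV(0)$. In particular, the output decays exponentially if $\gamma>\Gamma$.

(ii) If $1\le\gamma<\Gamma$, some open-loop stable plant of order two, constrained only by $u\ge0$, diverges when two diagonal weights alternate.

*Proof.* (i) Work in the Hilbert space with $\|y\|^2=\sum_j\gamma^j\|y_j\|^2$. Let $y^k$ be the planned output at step $k$. Let $\tilde y$ be the shifted previous plan, so that $\|\tilde y\|^2\le\|y^{k-1}\|^2/\gamma$. With $W=W(k)$, optimality over a convex set gives

$$\langle y^k,Wy^k\rangle\le\langle Wy^k,\tilde y\rangle\le\|Wy^k\|\,\|\tilde y\|.$$

From $(\kappa I-W)(W-I)\succeq0$ we obtain the Kantorovich inequality

$$2\sqrt\kappa\,\|Wy\|\,\|y\|\le\|Wy\|^2+\kappa\|y\|^2\le(\kappa+1)\langle y,Wy\rangle.$$

Together these give $\|y^k\|^2\le(\Gamma/\gamma)\|y^{k-1}\|^2$. The claim follows because $\|z(k)\|\le\|y^k\|$ and $\|y^0\|^2\le V(0)$.

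(ii) Choose $\alpha>0$ with $1/\Gamma<\alpha^2<1/\gamma$, and take

$$x^+=\alpha x+Bu,\qquad B=\begin{bmatrix}-1&\sqrt\kappa\\ \sqrt\kappa&-1\end{bmatrix},\qquad u\ge0,\qquad z=x.$$

Let $x=(\sqrt\kappa,1)$, $x'=\sqrt\Gamma\,(1,\sqrt\kappa)$, and $W=\operatorname{diag}(\kappa,1)$. Then

$$x'-x=B\begin{bmatrix}(\kappa-1)/(2\sqrt\kappa)\\0\end{bmatrix},\qquad B^\top Wx'=\begin{bmatrix}0\\ \sqrt{\Gamma\kappa}\,(\kappa-1)\end{bmatrix}\ge0.$$

These are the optimality conditions showing that $x'$ is the unique point of least $W$-norm in $x+B\mathbb R_+^2$.

The set reachable in $j\ge1$ steps is $\alpha^jx+B\mathbb R_+^2$, and its least-norm point is $\alpha^jx'$. A single input at the first step attains all these points, at finite cost because $\gamma\alpha^2<1$.

The controller thus moves from $(\sqrt\kappa,1)$ to $\alpha\sqrt\Gamma\,(1,\sqrt\kappa)$. Swapping the two weights repeats the step with the coordinates exchanged. Since $\alpha\sqrt\Gamma>1$, the loop diverges. ∎

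## V. Conclusion

For linear plants with convex constraints and fixed terminal conditions, stability over all plants under changing weights is decided by one quadratic form per window, up to its semidefinite boundary case. This gives the reweighting margin in closed form, together with a rule that an interpreter can enforce without a model of the plant or the user. For the unconstrained infinite-horizon problem, the margin is $1+\Theta(1/n)$. For the constrained one, exponential weighting restores a margin $\kappa$ at the threshold $(\kappa+1)^2/(4\kappa)$.

These are worst-case results for disturbance-free plants. The extremal plants of Section III have an order that grows with the horizon and the period of the schedule, and a particular plant may tolerate much more. The results cover changes of stage weights. They do not cover the constraint updates or the nonconvex obstacle problems in the experiments of [1], and Remark 3 shows that nonconvex problems need further assumptions. The best constant in Theorem 3, which lies asymptotically between $1/30$ and $8$, remains open.

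## References

[1] Y. Miyaoka, M. Inoue, and J. M. Maestre, "Chat-driven reconfiguration of model predictive control," arXiv:2508.16913, 2025.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[3] M. A. Müller and F. Allgöwer, "Improving performance in model predictive control: Switching cost functionals under average dwell-time," *Automatica*, vol. 48, 2012.

[4] L. Magni, R. Scattolini, and M. Tanelli, "Switched model predictive control for performance enhancement," *Int. J. Control*, vol. 81, 2008.

[5] A. Bemporad and D. Muñoz de la Peña, "Multiobjective model predictive control," *Automatica*, vol. 45, 2009.

[6] S. Gros and M. Zanon, "Learning for MPC with stability & safety guarantees," *Automatica*, vol. 146, 2022.

[7] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers," *Automatica*, vol. 38, 2002.

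[8] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[9] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010.

[10] "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277, 2026.

[11] J. A. Primbs, "The analysis of optimization based controllers," *Automatica*, vol. 37, 2001.

[12] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*. Springer, 2009.

[13] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[14] B. D. O. Anderson and J. B. Moore, "Linear system optimisation with prescribed degree of stability," *Proc. IEE*, vol. 116, 1969.
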